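\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lo}{\underline{\tau}}
\newcommand{\hi}{\overline{\tau}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cum}{cum}

\title{Nonparametric Identification of Production Functions\\
without Output or Price Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Production functions are estimated from output or, through duality,
from prices. Both are often missing or badly measured. I show that
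identification requires neither. Suppose firms equate marginal
products to unobserved input prices that range over unknown bounded
intervals. Then one cross-section of input quantities, together with
one noisy indicator of productivity, identifies any smooth, strictly
concave technology whose inputs are linked by nonzero cross-partial
derivatives. Two inputs suffice, productivity dynamics are
unrestricted, and prices may be correlated with each other and with
productivity. If the technology is homogeneous and input-specific
prices are independent of productivity, the indicator can be dropped.
Inputs alone then identify the technology, its returns to scale, and
the distribution of prices, even when every input is measured with an
error of unknown distribution. A variant replaces bounded prices with
independent, thin-tailed ones. Additively separable technologies are
not identified. Under isoelastic demand the results identify the
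revenue function, and adding noisy output identifies the markup without
revenue or expenditure data. The Cobb--Douglas case has a closed-form,
root-$N$ consistent estimator.
\end{abstract}

\section{Introduction}

Measures of market power, misallocation, and returns to scale all
start from an estimated production function. Since Marschak and
Andrews (1944), the central difficulty has been to relate output to
inputs that were chosen with knowledge of productivity. Output itself
is a second difficulty. Most firm-level data record revenue rather
than quantity, which distorts the estimated elasticities and markups
(Klette and Griliches 1996; Bond et al.\ 2021). For hospitals,
schools, and many services, there is no accepted output measure.
Duality offers a way around output, but it requires the prices that
firms respond to, including markdowns and other wedges that no survey
records.

Utamaru (2026) proposes that the structure of input markets can replace
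the Markov assumption of the proxy variable literature (Olley and Pakes
1996; Levinsohn and Petrin 2003; Ackerberg, Caves, and Frazer 2015).
In that paper, three inputs with conditionally independent demands
measure productivity, and output then delivers the production function.
This paper asks how much the input choices of optimizing firms reveal
in a single cross-section.

I show that they reveal the production function itself. The source of
information is the response of each input to the prices of the
\emph{other} inputs. Consider a Cobb--Douglas firm with elasticities
$\beta_h$ that sum to $\rho<1$. If its electricity price falls by one
percent, it uses $\beta_e/(1-\rho)$ percent more of every other input,
and $1+\beta_e/(1-\rho)$ percent more electricity. Unobserved
variation in that price therefore spreads firms out along a direction
that reveals $\beta_e/(1-\rho)$. When each price varies over an
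interval, the log inputs of equally productive firms fill a
parallelepiped, and the directions of its edges give all the
elasticities. For a general technology the parallelepiped is curved.
It is also hidden, because productivity is unobserved and inputs are
mismeasured. I show how to recover it and prove that it still
determines the technology.

\begin{table}[t]
\centering\small
\caption{Comparison with other studies}\label{tab:comparison}
\smallskip
\begin{tabular}{lllcc}
\toprule
 & Outcome data & Price data & Markov & Nonpara.\\
\midrule
Theorem~\ref{thm:indicator} & Noisy indicator & None & & $\checkmark$\\
Theorems~\ref{thm:inputs} and~\ref{thm:unbounded} & None & None & & $\checkmark$\\
Utamaru (2026) & Output & None & & $\checkmark$\\
Gandhi et al.\ (2020) & Output & Revenue share & $\checkmark$ & $\checkmark$\\
Grieco et al.\ (2016) & Revenue & Expenditures & & \\
Aguiar et al.\ (2023) & Profit, cost, or revenue & Prices or proxies & & $\checkmark$\\
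\bottomrule
\end{tabular}

\smallskip
\raggedright\footnotesize\textit{Notes: The maintained assumptions of
these studies are not nested. Theorems~\ref{thm:inputs}
and~\ref{thm:unbounded} require homogeneity of unknown degree and
allow measurement error in every input.}
\end{table}

The paper has three main results. First, the sets of inputs chosen at
the various productivity levels determine the technology
(Theorem~\ref{thm:sets}). This holds although the price intervals and
the scale of productivity are unknown. One noisy indicator of
productivity recovers these sets, so the technology is identified with
no homotheticity and with no independence across input markets
(Theorem~\ref{thm:indicator}). Among technologies whose cross-partials
keep their signs, identification fails exactly under additive
separability (Corollary~\ref{cor:iff}).

Second, a homogeneous technology is identified from the distribution
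of mismeasured inputs and nothing else (Theorem~\ref{thm:inputs}). With
$n$ inputs, the model has $n$ observables and $2n+1$ latent variables,
all with unknown distributions. The result separates dispersion in
marginal products from measurement error, a task for which Bils,
Klenow, and Ruane (2021) use a panel of revenues and inputs.
Theorem~\ref{thm:unbounded} gives a version for unbounded prices.

Third, when output is observed, it is free to identify something else.
It identifies the markup from quantities alone
(Corollary~\ref{cor:markup}). No input has to be bought in an
undistorted market, as it must be in the ratio method of De Loecker and
Warzynski (2012).

These results have a cost. They take the first-order conditions
seriously, and they draw on the edges or tails of the price
distribution. I expect fully nonparametric estimation to converge
slowly, and I develop an estimator only for the Cobb--Douglas case.

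\paragraph{Related literature.}
Table~\ref{tab:comparison} lists the data that related results require.
My model is the cost-minimization problem in Appendix~B of Utamaru
(2026), with Hicks-neutral productivity. Appendix~K of that paper
proposes translog moment conditions that involve only inputs, which
suggested the question studied here. Gandhi, Navarro, and Rivers (2020)
and Grieco, Li, and Zhang (2016) use first-order conditions with
observed revenues and expenditures. Mellander (1993) dispenses with
output but uses input prices. Aguiar, Kashaev, and Allen (2023)
dispense with quantities but use optimized values and a proxy for each
price. Allen and Rehbeck (2019) use the symmetry of cross-partials to
identify unknown functions of observed shifters. I use the same
symmetry with no observed shifters. I know of no earlier nonparametric
result that dispenses with outcomes and prices together.

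Two statistical tools are borrowed. Gassiat, Le Corff, and Leh\'ericy
(2022) show that a light-tailed multivariate signal can be separated
from unknown noise with independent components. Capitao-Miniconi,
Gassiat, and Leh\'ericy (2023) verify the required condition from the
geometry of the support. I extend their argument to noise that also
contains a common factor and a correlated normal term. The
differentiation argument behind Theorem~\ref{thm:unbounded} comes from
nonlinear independent component analysis (Hyv\"arinen, Sasaki, and
Turner 2019). That literature has also used rectangular supports, for
polynomial or conformal mixing maps (Ahuja et al.\ 2023; Buchholz,
Besserve, and Sch\"olkopf 2022). Here the map is the demand system of
an unknown concave technology.

Section~\ref{sec:model} states the model and the identification
results. Section~\ref{sec:estimation} gives the estimator, and
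Section~\ref{sec:conclusion} concludes. The longer proofs are in the
appendices.

\section{Model and Identification}\label{sec:model}

\subsection{Model Setup}\label{sec:setup}

A firm uses $n\ge2$ flexible inputs $X\in\R^n_{++}$, with logarithms
$x$. Its log output is
\[
 y=\ln F(X)+\omega+\varepsilon,
\]
where $\omega$ is productivity and $\varepsilon$ is an ex-post shock.
Everything is conditional on the period and on the state variables:
capital $k$, labor $l$, and any controls. I suppress these and the firm
subscript. Subscripts on $\Phi$ below denote partial derivatives with
respect to input levels.

The firm chooses $X$ to maximize $e^{\lambda}\Phi(X)-\sum_h e^{\tau_h}X_h$,
so that
\begin{equation}\label{eq:foc}
 u_h(x)\equiv\ln\Phi_h(X)=\tau_h-\lambda,\qquad h=1,\dots,n.
\end{equation}
The shock $\tau_h$ is the log shadow price of input $h$. It includes
the market price, the markdown, and any other wedge specific to that
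input. The scalar $\lambda$ collects everything that raises the return
to all inputs alike. I call it \emph{productivity}, with the
understanding that it may also contain demand shifters and common
wedges. Neither $\tau$ nor $\lambda$ is observed. Three settings lead
to~\eqref{eq:foc}.
\begin{enumerate}
\item[(i)] A cost-minimizing firm satisfies~\eqref{eq:foc} with
$\Phi=F$, where $\lambda$ is $\omega$ plus log marginal cost. For a
price-taker, marginal cost is the output price, which may differ across
firms.
\item[(ii)] A firm that faces isoelastic demand and charges the markup
$\mu$ satisfies~\eqref{eq:foc} with $\Phi=F^{1/\mu}$, where $\lambda$
is $\omega/\mu$ plus a demand shifter.
\item[(iii)] An agency that maximizes a homogeneous $F$ subject to a
budget satisfies~\eqref{eq:foc} with $\Phi=\ln F$, where $\lambda$ is
the log budget plus a constant.
\end{enumerate}
I refer to $\Phi$ as the technology. A \emph{structure} consists of
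$\Phi$ and the joint distribution of the shocks, and tildes mark a
second structure. I write $\one$ for the vector of ones and $\ev_h$ for
the $h$th unit vector.

\subsection{Assumptions for Identification}

\begin{assumption}[Technology]\label{ass:tech}
$\Phi$ is twice continuously differentiable on $\R^n_{++}$, with a
positive gradient and a negative definite Hessian.
Equation~\eqref{eq:foc} has a solution for every $\lambda\in\R$ and
every $\tau$ in the support $B$ of the price shocks.
\end{assumption}

\noindent\textit{Role.} Strict concavity makes $\nabla\Phi$ one-to-one.
The Jacobian of $u$ is
$Du=\operatorname{diag}(1/\Phi_h)\,\nabla^2\Phi\,\operatorname{diag}(X_h)$,
so it and all of its principal submatrices are invertible. Hence $u$
is a $C^1$ diffeomorphism of $\R^n$ onto an open set. Define
\[
 \cZ_\lambda=u^{-1}(B-\lambda\one),\qquad
 \cC=\bigcup_{\lambda\in\R}\cZ_\lambda .
\]
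The \emph{input set} $\cZ_\lambda$ contains the choices of firms with
productivity $\lambda$. No firm operates outside $\cC$, so $\cC$ is the
region on which $\Phi$ can be learned. When convenient, I regard $\Phi$
as a function of $x$.

\begin{assumption}[Linked Inputs]\label{ass:linked}
Call inputs $i\ne j$ linked if $\Phi_{ij}$ has no zero on the convex
hull of $\{X:x\in\cC\}$. Any two inputs are joined by a chain of
linked pairs.
\end{assumption}

\noindent\textit{Economic content.} A change in one price must move
other inputs, whether as complements or as substitutes. Every
Cobb--Douglas function qualifies. So does the CES function
$(\sum_h\alpha_hX_h^{r})^{\rho/r}$, unless $r=\rho$.

\begin{assumption}[Price Bands]\label{ass:bands}
$B=\prod_{h=1}^n[\lo_h,\hi_h]$ for unknown finite numbers $\lo_h<\hi_h$.
\end{assumption}

\noindent\textit{Economic content.} A supplier's cost puts a floor
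under each price, and the buyer's outside option puts a ceiling on it.
Segmented markets make every combination of prices possible. They need
not make prices independent. A utility shock that tends to raise the
prices of electricity and water together is allowed, as long as it
leaves the support rectangular.

\subsection{Interpretation of the Assumptions}

In the demand system of Utamaru (2026), each input depends on
productivity and on its own shock only. If those shocks are the cost
shocks in~\eqref{eq:foc}, this requires
$\partial x/\partial\tau=(Du)^{-1}$ to be diagonal, and therefore all
cross-partials of $\Phi$ to vanish. With any other technology, the
price of one input enters the demand for another. These spillovers are
an obstacle to treating inputs as separate measurements of
productivity. Under Assumption~\ref{ass:linked} they are the source of
identification.

Two normalizations are unavoidable. Replacing $(\Phi,\lambda,\tau)$ by
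\begin{equation}\label{eq:equiv}
 a\Phi+b,\qquad\lambda+c,\qquad\tau+(c+\ln a)\one,\qquad a>0,
\end{equation}
changes no input choice. The results below show that nothing else is
left undetermined. In particular, the levels of relative prices and the
dispersion of prices are identified.

\subsection{Identification of the Production Function}

I first show that the input sets determine the technology. I then give
two ways to recover the input sets from data.

\subsubsection{The Input Sets Determine the Technology}

\begin{thm}[Identification from Input Sets]\label{thm:sets}
Let two structures satisfy Assumptions~\ref{ass:tech}
and~\ref{ass:bands}, and let the first satisfy
Assumption~\ref{ass:linked}. Suppose that
$\cZ_\lambda=\tilde\cZ_{\chi(\lambda)}$ for all $\lambda$, for some
bijection $\chi\colon\R\to\R$. Then there are constants $a>0$, $b$,
and $c$ such that
\[
 \tilde\Phi=a\Phi+b\ \text{ on }\cC,\qquad
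 \chi(\lambda)=\lambda+c,\qquad
 \tilde B=B+(c+\ln a)\one .
\]
\end{thm}

The proof, in Appendix~\ref{app:sets}, has three steps. Each input set
is a curved box, and on each face one price is at a bound. Concavity
reveals which price that is. Next, a bundle can lie on the floor of
price $i$ at one productivity level and on the ceiling of price $j$ at
another. The equality $\Phi_{ij}=\Phi_{ji}$ at such bundles fixes the
bounds and the scale of productivity. The faces now reveal some
marginal products, but at a typical bundle they reveal at most two of
the $n$. The last step shows that this is enough. Every bundle can be
joined to a corner of an input set by a path that moves only inputs
whose marginal products are known.

\subsubsection{Identification via a Productivity Indicator}

\begin{assumption}[Indicator]\label{ass:indicator}
The econometrician observes $x$ and a random vector $s$, and:
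\begin{enumerate}
\item[(i)] the support of $(\tau,\lambda)$ is $B\times\R$;
\item[(ii)] $s$ is independent of $\tau$ given $\lambda$, and its
conditional distribution $\Pi_\lambda$ is weakly continuous in $\lambda$;
\item[(iii)] the only finite signed measure $m$ with compact support
and $\int\Pi_\lambda\,m(d\lambda)=0$ is $m=0$.
\end{enumerate}
\end{assumption}

\noindent\textit{Role and economic content.} Condition~(i) lets
markdowns and wedges be correlated with productivity. Condition~(iii)
is an injectivity condition of the kind used by Hu and Schennach
(2008). The distributions $\Pi_\lambda$ are unknown. For example,
(ii) and (iii) hold if $s$ is an unknown continuous, strictly monotone
function of $\lambda$ plus independent noise of any distribution,
because a compactly supported measure whose Fourier transform vanishes
near zero is zero. A management score is one candidate. The firm's
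inputs in another year are another, if price shocks are transitory and
unrelated to the path of productivity.

\begin{thm}[Identification with One Indicator]\label{thm:indicator}
Let two structures satisfy Assumptions~\ref{ass:tech},
\ref{ass:bands}, and~\ref{ass:indicator}, and let the first satisfy
Assumption~\ref{ass:linked}. If they generate the same distribution of
$(x,s)$, then their technologies on $\cC$ and their joint distributions
of $(\lambda,\tau)$ differ only by~\eqref{eq:equiv}. In particular,
the relative prices $\tau_i-\tau_j$ of every firm are identified.
\end{thm}

\begin{proof}
The set $\cC=u^{-1}(B+\R\one)$ is closed and is the support of $x$, so
$\cC=\tilde\cC$. The productivity levels compatible with $x$ form the
interval
\[
 \Lambda(x)=\Bigl[\max_h\{\lo_h-u_h(x)\},\ \min_h\{\hi_h-u_h(x)\}\Bigr],
\]
whose endpoints are continuous in $x$. If $\Lambda(x)$ has positive
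length, $x$ is interior to $\cC$. If it is a single point, then
$\lo_i-u_i(x)=\hi_j-u_j(x)$ for some $i\ne j$. Since $u$ is an open
map, $\Lambda$ is then empty at points arbitrarily close to $x$. Thus
$\Lambda(x)$ is a single point $\lambda(x)$ exactly when
$x\in\partial\cC$.

Fix $x^\circ\in\partial\cC$. The distribution of $s$ given
$|x-x^\circ|<\delta$ converges weakly to $\Pi_{\lambda(x^\circ)}$ as
$\delta\to0$. Hence
$\Pi_{\lambda(x^\circ)}=\tilde\Pi_{\tilde\lambda(x^\circ)}$. Every
$\lambda$ arises in this way: take
$x_\lambda=u^{-1}(v-\lambda\one)$, where $v\in B$ has $v_1=\lo_1$ and
$v_2=\hi_2$. The same is true of every $\tilde\lambda$. By~(iii), the
maps $\lambda\mapsto\Pi_\lambda$ and $\lambda\mapsto\tilde\Pi_\lambda$
are one-to-one. So there is a bijection $\chi$ with
$\Pi_\lambda=\tilde\Pi_{\chi(\lambda)}$. It is continuous, because
$\chi(\lambda)=\tilde\lambda(x_\lambda)$, and is therefore a
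homeomorphism of $\R$.

For a compact set $A$, the measure
$m_A=\Pr(\chi(\lambda)\in\cdot\,,\ x\in A)$ has compact support, and so
does its counterpart
$\tilde m_A=\Pr(\tilde\lambda\in\cdot\,,\ \tilde x\in A)$. By~(ii),
\[
 \int\tilde\Pi_t\,m_A(dt)=\Pr(s\in\cdot\,,\ x\in A)
 =\int\tilde\Pi_t\,\tilde m_A(dt).
\]
By~(iii), $m_A=\tilde m_A$. Thus $(x,\chi(\lambda))$ and
$(\tilde x,\tilde\lambda)$ have the same distribution. By~(i), the
support of $(x,\lambda)$ is $\{(x,\lambda):x\in\cZ_\lambda\}$, so
$\cZ_\lambda=\tilde\cZ_{\chi(\lambda)}$ and Theorem~\ref{thm:sets}
applies. Since $\cC$ is the closure of its interior,
$\tilde u=u+(\ln a)\one$ on $\cC$. The claims about prices follow from
$\tau=u(x)+\lambda\one$.
\end{proof}

\subsubsection{Identification from Mismeasured Inputs Alone}

Under homogeneity, the input sets are translates of one another. No
indicator is then needed to tell them apart.

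\begin{assumption}[Homogeneity and Measurement Error]\label{ass:homog}
\mbox{}
\begin{enumerate}
\item[(i)] $\nabla\Phi$ is homogeneous of degree $\rho-1$, for an
unknown $\rho<1$.
\item[(ii)] The econometrician observes only $x^o=x+\nu$, where
$\nu=\nu'+\nu''$. The components of $\nu'$ are independent, with mean
zero and unknown distributions. The vector $\nu''$ is normal, with mean
zero and an unknown covariance matrix. Either may be degenerate.
\item[(iii)] $\tau$, $\lambda$, $\nu'$, and $\nu''$ are mutually
independent.
\end{enumerate}
\end{assumption}

\noindent\textit{Role and economic content.} Condition~(i) holds if
$\Phi$ is homogeneous of degree $\rho$, and it holds with $\rho=0$ for
the agency of Section~\ref{sec:setup}. It leaves the shape of the
isoquants free. The errors $\nu$ can also be read as optimization
errors. The distribution of $\lambda$ is unrestricted, and the
components of $\tau$ may be dependent. A wedge that is common to all
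inputs may depend on productivity in any way, since it is part of
$\lambda$.

With $\theta=1/(1-\rho)$, condition~(i) gives
$u(x+t\one)=u(x)-(t/\theta)\one$. Therefore
\begin{equation}\label{eq:conv}
 x^o=Z+\theta\lambda\one+\nu,\qquad Z\equiv u^{-1}(\tau),\qquad
 \cZ_\lambda=\cZ_0+\theta\lambda\one .
\end{equation}

\begin{thm}[Identification from Inputs Alone]\label{thm:inputs}
Within the class of structures that satisfy
Assumptions~\ref{ass:tech}--\ref{ass:bands} and~\ref{ass:homog}, the
distribution of $x^o$ identifies
\begin{enumerate}
\item[(a)] the degree $\rho$, and the technology $\Phi$ on $\cC$ up to
a positive affine transformation;
\item[(b)] the distributions of $\tau$ and of $\theta\lambda\one+\nu$,
each up to the addition of a constant multiple of $\one$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:inputs}. The observed inputs may have
a smooth, positive density on all of $\R^n$, so no boundary is visible
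in the data. But apart from the normal term, each nuisance term
in~\eqref{eq:conv} blurs $Z$ along one known direction, either $\one$
or some $\ev_h$. In each of these directions, some line meets $\cZ_0$
in exactly one point. The distribution of $Z$ therefore contains no
blur of its own in these directions, and the decomposition is unique.
Theorem~\ref{thm:sets} then applies to the support of $Z$.

\subsubsection{Unbounded Prices}

Independence across markets can take the place of the price bands.

\begin{assumption}[Independent Unbounded Prices]\label{ass:unbounded}
The shocks $\tau_1,\dots,\tau_n$ are independent, with densities
$e^{\ell_h}$ where $\ell_h\in C^\infty(\R)$, and
$\E\exp(c\tau_h^2)<\infty$ for all $c$. No $\ell_h$ solves a nontrivial
homogeneous linear differential equation with constant coefficients.
In addition, $\Phi$ is three times continuously differentiable,
$u^{-1}$ is Lipschitz, and $\nu'=0$.
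\end{assumption}

\noindent\textit{Role.} The condition on $\ell_h$ excludes only finite
sums of polynomials times (complex) exponentials. A density
proportional to $\exp\{-(1+t^2)^{3/2}\}$ qualifies. The Lipschitz
condition says that price elasticities of input demand are bounded, as
they are under CES.

\begin{thm}[Identification with Unbounded Prices]\label{thm:unbounded}
Theorem~\ref{thm:inputs} remains true, with $\cC=\R^n$, if
Assumption~\ref{ass:unbounded} replaces Assumption~\ref{ass:bands}.
\end{thm}

The proof is in Appendix~\ref{app:unbounded}.

\subsubsection{Limits of Identification}

\begin{proposition}[Failures of Identification]\label{prop:limits}
\mbox{}
\begin{enumerate}
\item[(a)] If $\Phi(X)=\Phi^1(X_I)+\Phi^2(X_J)$ for a partition of the
inputs into two nonempty groups, the data in
Theorems~\ref{thm:indicator}--\ref{thm:unbounded} do not identify the
marginal rates of substitution between the groups.
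\item[(b)] If $\Phi$ is only required to be concave and only $x$ is
observed, every absolutely continuous distribution of $x$ is compatible
with every distribution of $(\tau,\lambda)$.
\item[(c)] If $\Phi$ is Cobb--Douglas and $\tau_1,\dots,\tau_n,\lambda$
are independent nondegenerate normal variables, the distribution of $x$
does not identify $\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $\kappa>0$, replace $\Phi^2$ by $\kappa\Phi^2$ and add
$\ln\kappa$ to $\tau_h$ for $h\in J$. No input choice changes.

(b) Any absolutely continuous probability measure on $\R^n$ is carried
to any other probability measure by the gradient of a convex function
(Brenier 1991; McCann 1995). Apply this to the distributions of $X$ and
of $(-e^{\tau_h-\lambda})_h$, and let $-\Phi$ be the convex function.
Then draw $(\tau,\lambda)$ conditionally on
$(e^{\tau_h-\lambda})_h=\nabla\Phi(X)$.

(c) Let $\Phi=\prod_hX_h^{\beta_h}$ with $\rho=\sum_h\beta_h<1$, and
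put $\gamma_h=\theta\beta_h$. Solving~\eqref{eq:foc} gives
\begin{equation}\label{eq:cd}
 x=\text{const}+\theta\lambda\one-\sum_h\tau_h(\ev_h+\gamma_h\one),
 \qquad \beta_h=\frac{\gamma_h}{1+\sum_i\gamma_i}.
\end{equation}
With $\sigma_h^2=\operatorname{Var}\tau_h$ and $v_h=\gamma_h\sigma_h^2$,
the covariance matrix of $x$ is
\[
 \operatorname{diag}(\sigma_h^2)+v\one^\top+\one v^\top
 +\Bigl(\theta^2\operatorname{Var}\lambda+\sum_h\gamma_h^2\sigma_h^2\Bigr)\one\one^\top .
\]
Replacing each $\gamma_h$ by $\gamma_h+t/\sigma_h^2$ changes $\rho$,
and changes this matrix only by a multiple of $\one\one^\top$. For
small $t$, a change in $\operatorname{Var}\lambda$ offsets it. A change
in $\E\tau$ restores the mean.
\end{proof}

\begin{corollary}[Necessary and Sufficient Condition]\label{cor:iff}
Maintain Assumptions~\ref{ass:tech}, \ref{ass:bands},
and~\ref{ass:indicator}. Suppose each cross-partial of the true $\Phi$
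is everywhere positive, everywhere negative, or identically zero. Then
$\Phi$ is identified on $\cC$, up to a positive affine transformation,
if and only if it is not additively separable across two groups of
inputs.
\end{corollary}

\begin{proof}
For such $\Phi$, Assumption~\ref{ass:linked} fails exactly when all
cross-partials between two complementary groups vanish, which is
additive separability. Apply Theorem~\ref{thm:indicator} and
Proposition~\ref{prop:limits}(a).
\end{proof}

\subsection{Implications for Empirical Applications}

\paragraph{Elasticities.}
Suppose $\Phi=F$ and $F(X)\to0$ as $X\to0$. Chosen inputs come
arbitrarily close to zero (Lemma~\ref{lem:vanish}), so $b=0$
in~\eqref{eq:equiv}. Thus $\ln F$ is identified up to an additive
constant, and the output elasticity of every flexible input is
identified at every chosen bundle. The constant may vary with $(k,l)$.
This is the shift $\Delta(k,l)$ of Utamaru (2026), which remains there
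even though output is observed. The shift disappears if capital and
labor also satisfy~\eqref{eq:foc} with wedges of their own, as in Hsieh
and Klenow (2009), and are counted among the $n$ inputs.

\paragraph{Misallocation and productivity.}
Theorem~\ref{thm:inputs}(b) identifies the true dispersion of relative
marginal products, net of measurement error. Suppose also that
$\nu''=0$ and that the characteristic functions of $\lambda$ and of the
$\nu'_h$ have no real zeros. The components of $\theta\lambda\one+\nu$
are then repeated measurements of $\theta\lambda$ with independent
errors, and Kotlarski's (1967) lemma identifies the distribution of
$\lambda$ up to location.

\paragraph{Markups.}
Under isoelastic demand, inputs identify $\Phi=F^{1/\mu}$ and hence the
isoquants of $F$. They cannot separate decreasing returns from
downward-sloping demand. Output can, even though it is confounded by
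productivity.

\begin{corollary}[Markups from Quantities]\label{cor:markup}
In the setting of Theorem~\ref{thm:inputs} or~\ref{thm:unbounded}, let
$\Phi=F^{1/\mu}$ be homogeneous of degree $\rho\in(0,1)$, with $\mu>0$
unknown. Let the pair $(\lambda,\omega+\varepsilon)$ have any joint
distribution and be independent of $(\tau,\nu)$. Then the distribution
of $(y,x^o)$ identifies the markup $\mu$, the returns to scale
$\mu\rho$, and $F$ on $\cC$ up to a multiplicative constant.
\end{corollary}

The proof is in Appendix~\ref{app:markup}. The input mix depends only
on prices and errors. Once $\Phi$ is known, it acts as an instrument
for the one remaining parameter.

\section{Estimation Methods}\label{sec:estimation}

Under Cobb--Douglas, equation~\eqref{eq:cd} is linear in the shocks.
Its coefficients can then be estimated by ratios of cumulants, following
Geary (1942). Let $n\ge3$. For each input $h$, choose two other inputs
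$i\ne j$, and set $d=x^o_h-x^o_i$ and $d'=x^o_h-x^o_j$. Define
\[
 \hat\gamma_h=\frac{\widehat{\cum}(d,d',x^o_i,x^o_i)}
                   {\widehat{\cum}(d,d',d,x^o_i)},\qquad
 \hat\beta_h=\frac{\hat\gamma_h}{1+\sum_g\hat\gamma_g},
\]
where $\widehat{\cum}$ is the sample joint cumulant of order four.

\begin{thm}[Asymptotic Properties]\label{thm:asymptotics}
Let $\Phi=\prod_hX_h^{\beta_h}$ with $\beta_h>0$ and $\sum_h\beta_h<1$.
Let $\lambda,\tau_1,\dots,\tau_n,\nu_1,\dots,\nu_n$ be independent with
finite eighth moments, and let each $\tau_h$ have a nonzero fourth
cumulant $\kappa_h$. In a random sample of $N$ firms, $\hat\beta$ is
consistent and $\sqrt N(\hat\beta-\beta)$ is asymptotically normal with
mean zero.
\end{thm}

\begin{proof}
A joint cumulant of linear combinations of independent shocks is a sum
over the shocks. Each contributes its own cumulant times the product of
its coefficients. By~\eqref{eq:cd}, only $\tau_h$ and $\nu_h$ enter
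both $d$ and $d'$, and $\nu_h$ does not enter $x_i^o$. The coefficients
of $\tau_h$ in $(d,d',x_i^o)$ are $(-1,-1,-\gamma_h)$. The population
numerator is therefore $\gamma_h^2\kappa_h$, and the denominator is
$\gamma_h\kappa_h\ne0$. Thus $\hat\beta$ is a function of sample
moments of order at most four that is smooth, and equal to $\beta$, at
the population moments. The law of large numbers, the central limit
theorem, and the delta method give the result.
\end{proof}

The estimator does not need bounded prices. Its denominators measure
the strength of identification: they vanish under normality, in line
with Proposition~\ref{prop:limits}(c).

\section{Conclusion}\label{sec:conclusion}

A production function can be identified from one cross-section without
observing what firms produce or what they pay. Unobserved input prices
move inputs in directions that the technology dictates, and optimization
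restricts those directions enough to recover both the technology and
the distribution of prices. A general technology requires one noisy
indicator of productivity. A homogeneous technology requires only the
inputs, and they may be mismeasured.

Three limitations remain. First, the results concern input quantities.
Expenditures can stand in for them only when the shocks are wedges that
do not change the price paid. Second, productivity must be neutral
across the flexible inputs. Third, I have not constructed a
nonparametric estimator or studied finite-sample performance. Support
estimation under unknown noise has logarithmic minimax rates in general
(Capitao-Miniconi, Gassiat, and Leh\'ericy 2023), so flexible
parametric versions are the natural next step for applied work.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ackerberg, D., K. Caves, and G. Frazer (2015). Identification properties of recent production function estimators. \emph{Econometrica} 83.

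Aguiar, V., N. Kashaev, and R. Allen (2023). Prices, profits, proxies, and production. \emph{Journal of Econometrics} 235. arXiv:1810.04697.

Ahuja, K., D. Mahajan, Y. Wang, and Y. Bengio (2023). Interventional causal representation learning. \emph{ICML}.

Allen, R. and J. Rehbeck (2019). Identification with additively separable heterogeneity. \emph{Econometrica} 87.

Bils, M., P. Klenow, and C. Ruane (2021). Misallocation or mismeasurement? \emph{Journal of Monetary Economics} 124.

Bond, S., A. Hashemi, G. Kaplan, and P. Zoch (2021). Some unpleasant markup arithmetic. \emph{Journal of Monetary Economics} 121.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics} 44.

Buchholz, S., M. Besserve, and B. Sch\"olkopf (2022). Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406.

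Capitao-Miniconi, J., \'E. Gassiat, and L. Leh\'ericy (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

De Loecker, J. and F. Warzynski (2012). Markups and firm-level export status. \emph{American Economic Review} 102.

Gandhi, A., S. Navarro, and D. Rivers (2020). On the identification of gross output production functions. \emph{Journal of Political Economy} 128.

Gassiat, \'E., S. Le Corff, and L. Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50.

Geary, R. C. (1942). Inherent relations between random variables. \emph{Proceedings of the Royal Irish Academy A} 47.

Grieco, P., S. Li, and H. Zhang (2016). Production function estimation with unobserved input price dispersion. \emph{International Economic Review} 57.

Griffiths, P. and J. Harris (1978). \emph{Principles of Algebraic Geometry}. Wiley.

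Hayman, W. K. (1964). \emph{Meromorphic Functions}. Clarendon Press.

Hsieh, C.-T. and P. Klenow (2009). Misallocation and manufacturing TFP in China and India. \emph{Quarterly Journal of Economics} 124.

Hu, Y. and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76.

Hyv\"arinen, A., H. Sasaki, and R. Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{AISTATS}. arXiv:1805.08651.

Klette, T. J. and Z. Griliches (1996). The inconsistency of common scale estimators when output prices are unobserved and endogenous. \emph{Journal of Applied Econometrics} 11.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20.

Levinsohn, J. and A. Petrin (2003). Estimating production functions using inputs to control for unobservables. \emph{Review of Economic Studies} 70.

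Marschak, J. and W. Andrews (1944). Random simultaneous equations and the theory of production. \emph{Econometrica} 12.

McCann, R. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal} 80.

Mellander, E. (1993). \emph{Measuring Productivity and Inefficiency Without Quantitative Output Data}. Industrial Institute for Economic and Social Research, Stockholm.

Olley, S. and A. Pakes (1996). The dynamics of productivity in the telecommunications equipment industry. \emph{Econometrica} 64.

Utamaru, R. (2026). Nonparametric identification and estimation of production functions invariant to productivity dynamics. arXiv:2604.04458.
\endgroup

\appendix

\section{Proof of Theorem~\ref{thm:sets}}\label{app:sets}

\begin{lemma}[Labels]\label{lem:labels}
Let $\Phi$ and $\tilde\Phi$ satisfy Assumption~\ref{ass:tech}. Suppose
that at some point $\nabla\tilde u_{\sigma(h)}=c_h\nabla u_h$ for all
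$h$, where $\sigma$ is a permutation and $c_h\ne0$. Then $\sigma$ is
the identity and every $c_h$ is positive.
\end{lemma}

\begin{proof}
For a permutation $\pi$, let
\[
 w(\pi)=\prod_h\Bigl|\frac{\partial u_h}{\partial x_{\pi(h)}}\Bigr|
 =\prod_h\frac{X_h}{\Phi_h}\ \prod_h|\Phi_{h\pi(h)}| .
\]
Negative definiteness gives $|\Phi_{ij}|<(\Phi_{ii}\Phi_{jj})^{1/2}$
for $i\ne j$. So the identity is the unique maximizer of $w$, and
likewise of $\tilde w$. The hypothesis gives
$\tilde w(\pi)=w(\pi\circ\sigma)\prod_h|c_h|$, which is maximized at
$\pi=\sigma^{-1}$. Hence $\sigma$ is the identity. Then $c_h$ is the
ratio of the negative numbers $\partial\tilde u_h/\partial x_h$ and
$\partial u_h/\partial x_h$.
\end{proof}

Write $p_h=e^{\lo_h}$ and $q_h=e^{\hi_h}$ for the price floors and
ceilings.

\begin{lemma}[Unproductive Firms Are Small]\label{lem:vanish}
Under Assumptions~\ref{ass:tech} and~\ref{ass:bands},
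$\sup\{|X|:x\in\cZ_\lambda\}\to0$ as $\lambda\to-\infty$.
\end{lemma}

\begin{proof}
If $x\in\cZ_\lambda$, then $\nabla\Phi(X)=e^{-\lambda}P$ with
$p\le P\le q$. Fix $X^\circ\in\R^n_{++}$. Concavity gives
$(\nabla\Phi(X)-\nabla\Phi(X^\circ))\cdot(X-X^\circ)\le0$, so
$(P-e^\lambda\nabla\Phi(X^\circ))\cdot X\le q\cdot X^\circ$. For all
sufficiently low $\lambda$, this implies
$p\cdot X\le2\,q\cdot X^\circ$. Since $X^\circ$ can be arbitrarily
small, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
\textit{Step 1: The faces correspond.}
Fix $\lambda$. The map $T=\tilde u\circ u^{-1}$ is a $C^1$
diffeomorphism between open sets. It carries the box $B-\lambda\one$
onto the box $\tilde B-\chi(\lambda)\one$, so its derivative carries
tangent cones onto tangent cones. At a point of a box where $m$
coordinates are at a bound, the largest linear subspace in the tangent
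cone has dimension $n-m$. Hence $T$ preserves $m$. The connected
components of the set where $m=1$ are the relative interiors of the
$2n$ faces. So $T$ maps faces onto faces.

Two faces are disjoint exactly when they are opposite. There is
therefore a permutation $\sigma$ such that $T$ maps the two faces of
coordinate $h$ onto the two faces of coordinate $\sigma(h)$. As
$T_{\sigma(h)}$ is constant on these faces, at any vertex we have
$\nabla\tilde u_{\sigma(h)}=c_h\nabla u_h$, and $c_h\ne0$ because $DT$
is invertible. By Lemma~\ref{lem:labels}, $\sigma$ is the identity and
$c_h>0$. Thus $T$ maps the lower face of $h$ to the lower face of $h$,
and the upper face to the upper face.

\medskip
\textit{Step 2: Symmetry fixes the scales.}
Let $L_h$ be the set of $x$ such that $x\in\cZ_\lambda$ and
$u_h(x)+\lambda=\lo_h$ for some $\lambda$. Define $U_h$ in the same way
with $\hi_h$. The image under $u$ of each of these sets is a face of
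$B$ plus $\R\one$, a closed convex set with nonempty interior. So each
is the closure of its interior. Define a bijection $g$ of $(0,\infty)$
by $g(e^{-\lambda})=e^{-\chi(\lambda)}$. Step~1 says that
\begin{equation}\label{eq:faces}
 \tilde\Phi_h=\tilde p_h\,g(\Phi_h/p_h)\ \text{ on }L_h,\qquad
 \tilde\Phi_h=\tilde q_h\,g(\Phi_h/q_h)\ \text{ on }U_h .
\end{equation}
In particular,
$g(t)=\tilde\Phi_1\bigl((\nabla\Phi)^{-1}(tp)\bigr)/\tilde p_1$, so $g$
is $C^1$. Differentiating~\eqref{eq:faces} in the interior and using
continuity gives, for every $j$,
\begin{equation}\label{eq:second}
 \tilde\Phi_{hj}=\frac{\tilde p_h}{p_h}\,g'(\Phi_h/p_h)\,\Phi_{hj}
 \ \text{ on }L_h,\qquad
 \tilde\Phi_{hj}=\frac{\tilde q_h}{q_h}\,g'(\Phi_h/q_h)\,\Phi_{hj}
 \ \text{ on }U_h .
\end{equation}

Let $i$ and $j$ be linked, and let $\delta_0$ be a quarter of the
shortest side of $B$. For $\delta\in[0,\delta_0]$, let $v$ have
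$v_i=\lo_i+\delta$, $v_j=\hi_j-\delta$, and all other coordinates at
the midpoints of their bands. Then $v-\delta\one$ lies on the lower
face of $i$, and $v+\delta\one$ lies on the upper face of $j$. So for
any $t>0$, the point $x=u^{-1}(v+(\ln t)\one)$ belongs to
$L_i\cap U_j$. At that point $\tilde\Phi_{ij}=\tilde\Phi_{ji}$ and
$\Phi_{ij}=\Phi_{ji}\ne0$, and~\eqref{eq:second} yields
\[
 \frac{\tilde p_i}{p_i}\,g'(te^{\delta})
 =\frac{\tilde q_j}{q_j}\,g'(te^{-\delta})
 \qquad\text{for all }t>0,\ \delta\in[0,\delta_0].
\]
Since $g'$ is not identically zero, $\delta=0$ gives
$\tilde p_i/p_i=\tilde q_j/q_j$. It follows that $g'$ is locally
constant, so $g$ is affine. As $g$ is a bijection of $(0,\infty)$,
$g(t)=e^{-c}t$ for some $c$. That is, $\chi(\lambda)=\lambda+c$.

The point $u^{-1}(\lo_1,\dots,\lo_n)$ belongs to $L_i\cap L_j$, and
there the same symmetry gives $\tilde p_i/p_i=\tilde p_j/p_j$. By
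Assumption~\ref{ass:linked}, all the ratios $\tilde p_h/p_h$ and
$\tilde q_h/q_h$ have one common value, which I write as $ae^{c}$. Thus
$\tilde B=B+(c+\ln a)\one$. With $G=\tilde\Phi-a\Phi$,
equation~\eqref{eq:faces} becomes
\begin{equation}\label{eq:flat}
 \partial G/\partial x_h=0\quad\text{on }L_h\cup U_h,
 \qquad h=1,\dots,n.
\end{equation}

\medskip
\textit{Step 3: $G$ is constant on $\cC$.}
For each vertex $v$ of $B$, equation~\eqref{eq:flat} shows that
$\nabla G=0$ along the curve $\lambda\mapsto u^{-1}(v-\lambda\one)$.
So $G$ has a constant value $G_v$ on that curve. I show that $G$ takes
no other values on $\cC$.

Fix $x^\circ\in\cC$. For $x\in\cZ_\lambda$, say that $h$ \emph{binds}
at $(x,\lambda)$ if $u_h(x)+\lambda\in\{\lo_h,\hi_h\}$. Among all pairs
with $x\in\cZ_\lambda$ and $G(x)=G(x^\circ)$, choose $(x^1,\lambda^1)$
with the largest number of binding indices. Let $K$ be the set of these
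indices, and suppose that $K\ne\{1,\dots,n\}$. Consider the equations
\begin{equation}\label{eq:path}
 u_h(x)+\lambda=u_h(x^1)+\lambda^1\quad(h\in K),\qquad
 x_h=x^1_h\quad(h\notin K).
\end{equation}
Let $A$ be the set of solutions with $\lambda\le\lambda^1$,
$x\in\cZ_\lambda$, and $G(x)=G(x^\circ)$. It contains
$(x^1,\lambda^1)$. At least one input is held fixed on $A$, so
Lemma~\ref{lem:vanish} gives a lower bound $\lambda_0$ for $\lambda$ on
$A$. Hence $A$ is a closed subset of the image of
$B\times[\lambda_0,\lambda^1]$ under
$(\tau,\lambda)\mapsto(u^{-1}(\tau-\lambda\one),\lambda)$, and is
compact. Let $(x^2,\lambda^2)$ minimize $\lambda$ on $A$.

By the choice of $K$, no index outside $K$ binds at $(x^2,\lambda^2)$.
The $K\times K$ submatrix of $Du$ is invertible, so the implicit
function theorem gives a $C^1$ solution $x(\lambda)$
of~\eqref{eq:path} near $\lambda^2$, with $x(\lambda^2)=x^2$. (If $K$
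is empty, it is constant.) Near $\lambda^2$, the prices outside $K$
stay inside their bands and those in $K$ stay at their bounds, so
$x(\lambda)\in\cZ_\lambda$. Only the coordinates in $K$ move, and
by~\eqref{eq:flat} the derivatives of $G$ in those coordinates vanish
along the curve. So $G(x(\lambda))=G(x^\circ)$. Then $A$ contains
points with $\lambda<\lambda^2$, a contradiction.

Therefore every index binds at $(x^1,\lambda^1)$, and
$G(x^\circ)=G_v$ for some vertex $v$. The set $\cC=u^{-1}(B+\R\one)$ is
connected, and $G$ is continuous and takes at most $2^n$ values on it.
Hence $G$ equals a constant $b$ on $\cC$.
\end{proof}

\section{Proof of Theorem~\ref{thm:inputs}}\label{app:inputs}

Call a random vector $Z$ \emph{thin-tailed} if
$\E\exp(c|Z|^2)<\infty$ for all $c$. Its characteristic function
$\varphi_Z$ then extends to an entire function on $\mathbb C^n$. From
$|\xi||Z|\le c|Z|^2+|\xi|^2/(4c)$, we get
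$\ln^+|\varphi_Z(\xi)|=o(|\xi|^2)$. For a nonzero $b\in\R^n$, call $Z$
\emph{$b$-regular} if $\varphi_Z$ does not vanish identically on any
hyperplane $\{\xi\in\mathbb C^n:b\cdot\xi=z\}$, $z\in\mathbb C$. This
adapts the dependence condition of Gassiat, Le Corff, and Leh\'ericy
(2022).

\begin{lemma}[Growth]\label{lem:growth}
Let $f_1$ and $f_2$ be nonzero entire functions of one variable with
$\ln^+|f_i(z)|=o(|z|^2)$. If $f_1/f_2$ is entire and has no zeros, it
is the exponential of an affine function.
\end{lemma}

\begin{proof}
Write $f_1/f_2=e^L$ with $L$ entire. The Nevanlinna characteristic
satisfies $T(r,e^L)\le T(r,f_1)+T(r,f_2)+O(1)=o(r^2)$ and
$\max_{|z|=r}\operatorname{Re}L\le3\,T(2r,e^L)$ (Hayman 1964, Chapter~1).
The Borel--Carath\'eodory inequality gives $|L(z)|=o(|z|^2)$, so $L$ is
affine by Cauchy's estimates.
\end{proof}

\begin{lemma}[Deconvolution]\label{lem:deconv}
Let $b_1,\dots,b_m\in\R^n$ be nonzero and pairwise nonparallel. Let
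$N=N_0+\sum_{k}N_kb_k$, where $N_0$ is a normal vector,
$N_1,\dots,N_m$ are scalars, and $Z,N_0,\dots,N_m$ are independent. Let
$(\tilde Z,\tilde N)$ have the same form. Suppose $Z$ and $\tilde Z$
are thin-tailed and $b_k$-regular for every $k$. If $Z+N$ and
$\tilde Z+\tilde N$ have the same distribution, then so do $Z-\E Z$ and
$\tilde Z-\E\tilde Z$.
\end{lemma}

\begin{proof}
The function $Q=\varphi_Z/\varphi_{\tilde Z}$ is meromorphic on
$\mathbb C^n$. Near the origin of $\R^n$ it equals
$\varphi_{\tilde N}/\varphi_N$. There $\ln Q$ is a quadratic polynomial
plus $\sum_kl_k(b_k\cdot\xi)$, with $l_k$ continuous. Take real vectors
$d_k\perp b_k$ and any real vector $d$, and set
$\mathcal D=\partial_d^3\,\partial_{d_1}\cdots\partial_{d_m}$. Then
$\mathcal D\ln Q=0$ near the origin of $\R^n$ in the sense of
distributions, and hence pointwise, since $\ln Q$ is analytic there.
Being a derivative of $\partial_dQ/Q$, the function $\mathcal D\ln Q$
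is meromorphic on $\mathbb C^n$. It therefore vanishes identically.

Suppose that $Q$ is not an entire function without zeros. Then its
divisor is nonzero. Near a generic point of that divisor,
$Q=g^rQ_0$, where $r$ is a nonzero integer, $g$ and $Q_0$ are
holomorphic, $Q_0$ and $\nabla g$ have no zeros, and $g$ vanishes at
the point (Griffiths and Harris 1978, Sections~0.1--0.2 and~1.1). With
$M=m+3$,
\[
 g^M\,\mathcal D\ln Q
 =r(-1)^{M-1}(M-1)!\,(d\cdot\nabla g)^3\prod_k(d_k\cdot\nabla g)
 +g\cdot(\text{holomorphic}).
\]
So $(d\cdot\nabla g)^3\prod_k(d_k\cdot\nabla g)=0$ on $\{g=0\}$, for
all choices of $d$ and the $d_k$. If $\nabla g$ at some point of
$\{g=0\}$ were not a complex multiple of any $b_k$, these vectors could
be chosen to make every factor nonzero. Hence $\nabla g$ is a multiple
of some $b_k$ at each such point, and by continuity $k$ is locally
constant. Then $\{g=0\}$ is locally an open piece of a hyperplane
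$b_k\cdot\xi=z$. On this piece $\varphi_Z$ vanishes if $r>0$, and
$\varphi_{\tilde Z}$ vanishes if $r<0$. By the identity theorem, that
function vanishes on the whole hyperplane. This contradicts regularity.

So $Q$ is entire and has no zeros. For $\xi\in\R^n$,
Lemma~\ref{lem:growth} shows that $z\mapsto Q(z\xi)$ is the exponential
of an affine function. Its value and derivative at $z=0$ give
$Q(\xi)=\exp\{\ii\,\xi\cdot(\E Z-\E\tilde Z)\}$.
\end{proof}

The next lemma is a geometric criterion of the type introduced by
Capitao-Miniconi, Gassiat, and Leh\'ericy (2023).

\begin{lemma}[One-Point Sections]\label{lem:section}
If $Z$ has compact support, and some line with direction $b$ meets the
support in exactly one point, then $Z$ is $b$-regular.
\end{lemma}

\begin{proof}
Let $x^\circ$ be that point, let $\pi$ be the orthogonal projection
onto $b^\perp$, and let $W=b\cdot Z/|b|^2$. Suppose $\varphi_Z$
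vanishes on $b\cdot\xi=z$. Then
$\E[e^{\ii zW}e^{\ii\zeta\cdot\pi Z}]=0$ for all real $\zeta\perp b$.
By uniqueness of Fourier transforms,
$\E[e^{\ii zW}1\{\pi Z\in A\}]=0$ for every Borel set $A$. Let $A$ be
the ball of radius $\delta$ around $\pi x^\circ$, so that
$\Pr(\pi Z\in A)>0$. By compactness, the part of the support that
projects into $A$ shrinks to $x^\circ$ as $\delta\to0$. Hence
$\E[e^{\ii zW}\mid\pi Z\in A]\to\exp(\ii z\,b\cdot x^\circ/|b|^2)\ne0$,
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inputs}]
The vector $Z$ in~\eqref{eq:conv} has the compact support $\cZ_0$. I
check the hypothesis of Lemma~\ref{lem:section} in the directions
$\one,\ev_1,\dots,\ev_n$.

For $\one$, take $x^\circ=u^{-1}(v)$, where $v\in B$ has $v_1=\lo_1$
and $v_2=\hi_2$. Then $u(x^\circ+t\one)=v-(t/\theta)\one$ lies outside
$B$ for all $t\ne0$.

For $\ev_h$, let $j$ be linked to $h$. The sign of $\Phi_{hj}$ is
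constant on the convex hull in Assumption~\ref{ass:linked}. Take
$x^\circ=u^{-1}(v)$, where $v\in B$ has $v_h=\hi_h$, and has
$v_j=\hi_j$ if $\Phi_{hj}>0$ and $v_j=\lo_j$ if $\Phi_{hj}<0$. Suppose
$x^\circ+t\ev_h\in\cZ_0$. If $t<0$, then $u_h>\hi_h$ at that point,
because $\Phi_{hh}<0$. If $t>0$, the segment between the two bundles
lies in the convex hull, so $u_j$ has moved strictly out of its band.
Hence $t=0$.

The same argument applies to $\tilde Z$. By Lemma~\ref{lem:deconv},
$\tilde Z$ is distributed as a translate of $Z$. Since
$\E[x_i^o-x_j^o]=\E[Z_i-Z_j]$ in both structures, the translation is
$t_0\one$ for some $t_0$. Thus $\tilde\cZ_0=\cZ_0+t_0\one$,
and~\eqref{eq:conv} gives $\cZ_\lambda=\tilde\cZ_{\chi(\lambda)}$ with
$\chi(\lambda)=(\theta\lambda-t_0)/\tilde\theta$. By
Theorem~\ref{thm:sets}, $\chi$ has slope one, so $\tilde\rho=\rho$, and
$\tilde\Phi=a\Phi+b$ on $\cC$. This proves~(a).

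For~(b), $\tilde\tau=\tilde u(\tilde Z)$ is distributed as
$u(Z+t_0\one)+(\ln a)\one=\tau+(\ln a-t_0/\theta)\one$. Finally,
$\varphi_Z$ is nonzero on a dense subset of $\R^n$. Dividing
$\varphi_{x^o}$ by it and using continuity identifies the distribution
of $\theta\lambda\one+\nu$ up to a multiple of $\one$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unbounded}}\label{app:unbounded}

\begin{lemma}[Rank]\label{lem:rank}
Under Assumption~\ref{ass:unbounded}, the $2n$ functions
$\ell_h''(v_h+\cdot)$ and $\ell_h'''(v_h+\cdot)$, $h=1,\dots,n$, are
linearly independent for a dense set of $v\in\R^n$.
\end{lemma}

\begin{proof}
Fix $h$, and write $f_t=\ell_h''(t+\cdot)$. Let $\mathcal W$ be a
finite-dimensional space of functions on $\R$, and let $I$ be an open
interval. It suffices to show that $f_t$ and $f_t'$ are linearly
independent modulo $\mathcal W$ for some $t\in I$, since
$v_1,\dots,v_n$ can then be chosen one at a time.

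Suppose they are dependent for all $t\in I$. Consider the finite linear
combinations $\Gamma$ of point evaluations that vanish on $\mathcal W$.
A function lies in $\mathcal W$ exactly when all of them annihilate it.
The functions $t\mapsto\Gamma f_t$ are smooth, with derivatives
$\Gamma f_t'$. By the supposed dependence, the Wronskian of any two of
them vanishes on $I$. If all of them vanish on $I$, then
$f_t\in\mathcal W$ for $t\in I$. Otherwise $\Gamma_0f_{t_0}\ne0$ for
some $\Gamma_0$ and $t_0\in I$. Each ratio $\Gamma f_t/\Gamma_0f_t$ is
then constant on an interval around $t_0$ where $\Gamma_0f_t\ne0$, so
$f_t\in\mathcal W+\R f_{t_0}$ there.

In both cases $f_t$ lies in a fixed finite-dimensional space for all
$t$ in an interval. Such a space is closed under pointwise limits, so
it contains all derivatives of $f_t$. These derivatives are therefore
linearly dependent. This is a linear differential equation with
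constant coefficients for $\ell_h$, contrary to
Assumption~\ref{ass:unbounded}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
\textit{Step 1: Deconvolution.}
Now $B=\R^n$, so $u$ is a $C^2$ diffeomorphism of $\R^n$. The vector
$Z=u^{-1}(\tau)$ is thin-tailed because $u^{-1}$ is Lipschitz. Let
$D=\tau-\tau_1\one$. By homogeneity, $Z=u^{-1}(D)-\theta\tau_1\one$,
and $D$ and $Z-Z_1\one$ are continuous functions of each other.

Suppose $\varphi_Z$ vanishes on $\one\cdot\xi=z$. Taking
$\xi=z\ev_1+\zeta$ with real $\zeta\perp\one$ gives
$\E[e^{\ii zZ_1}\mid D]=0$, and hence
$\E[e^{-\ii z\theta\tau_1}\mid D]=0$. Multiplying by
$e^{\ii t(\tau_2-\tau_1)}$ and taking expectations yields
$\varphi_{\tau_1}(-z\theta-t)\,\varphi_{\tau_2}(t)=0$ for all real $t$.
This is impossible for two nonzero entire functions. So $Z$ is
$\one$-regular, and so is $\tilde Z$.

Lemma~\ref{lem:deconv}, with the single direction $\one$, shows as
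before that $\tilde Z$ is distributed as $Z+t_0\one$. Adding a constant
to $\tilde\lambda$ and to every $\tilde\tau_h$, I may take $t_0=0$.

\medskip
\textit{Step 2: Prices are recovered up to a common scale.}
The map $V=u\circ\tilde u^{-1}$ carries the distribution of
$\tilde\tau$ to that of $\tau$. It satisfies
$V(v+w\one)=V(v)+\kappa w\one$ with $\kappa=\tilde\theta/\theta$. The
change-of-variables formula at $v+w\one$ gives
\[
 \sum_h\ell_h(V_h(v)+\kappa w)+\ln|\det DV(v)|
 =\sum_h\tilde\ell_h(v_h+w).
\]
Differentiate in $w$, which removes the determinant, and then in $v_i$
and $v_j$ for $i\ne j$. For all $v$ and $w$,
\[
 \sum_h\Bigl[\ell_h'''(V_h+\kappa w)\,\partial_iV_h\,\partial_jV_h
 +\ell_h''(V_h+\kappa w)\,\partial_i\partial_jV_h\Bigr]=0 .
\]
By Lemma~\ref{lem:rank}, $\partial_iV_h\,\partial_jV_h=0$ on a dense
set of $v$, and hence everywhere. Each row of the invertible matrix
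$DV$ thus has exactly one nonzero entry. That entry is $\kappa$, because
$DV\,\one=\kappa\one$. By continuity, $DV$ is $\kappa$ times a fixed
permutation matrix, and Lemma~\ref{lem:labels} shows that the
permutation is the identity. Therefore
$\tilde\Phi_h=a_h\Phi_h^{1/\kappa}$ for constants $a_h>0$.

\medskip
\textit{Step 3: Symmetry.}
For linked $i$ and $j$, the equality $\tilde\Phi_{ij}=\tilde\Phi_{ji}$
gives $a_i\Phi_i^{1/\kappa-1}=a_j\Phi_j^{1/\kappa-1}$ everywhere. The
ratio $\Phi_i/\Phi_j$ is not constant, so $\kappa=1$ and $a_i=a_j$.
By Assumption~\ref{ass:linked}, $\nabla\tilde\Phi=a\nabla\Phi$ for one
constant $a$, and $\tilde\rho=\rho$. Part~(b) follows as in
Appendix~\ref{app:inputs}.
\end{proof}

\section{Proof of Corollary~\ref{cor:markup}}\label{app:markup}

Both technologies are homogeneous of the same degree $\rho>0$, so
$b=0$, and $\Phi$ is identified on $\cC$ up to scale. Let $W$ be the
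value of $\ln\Phi$ at the log inputs $Z$. Then $y=\mu W+\eta$, where
$\eta=\mu\rho\theta\lambda+\omega+\varepsilon$ is independent of
$(\tau,\nu)$. For small real $t$ and small real $\xi\perp\one$, the
factors for $\eta$ and $\nu$ cancel in the ratio
\[
 \frac{\E e^{\ii ty+\ii\xi\cdot x^o}}{\E e^{\ii ty}\,\E e^{\ii\xi\cdot x^o}}
 =R(\mu t,\xi),\qquad
 R(t,\xi)\equiv\frac{\E e^{\ii tW+\ii\xi\cdot Z}}{\E e^{\ii tW}\,\E e^{\ii\xi\cdot Z}} .
\]
The distribution of $(W,Z)$ is identified up to translation, so $R$ is
the same in both structures. If two different markups fit the data,
then $R(t,\xi)=R(\kappa t,\xi)$ near the origin for some
$\kappa\in(0,1)$. Iterating gives $R(t,\xi)=R(0,\xi)=1$.

The derivatives of $W$ with respect to $Z$ lie in $(0,\rho)$, so
$(W,Z)$ is thin-tailed. By analyticity, $R=1$ near the origin implies
that $W$ is independent of the input mix $Z-Z_1\one$. By homogeneity,
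$Z'=Z-(W/\rho)\one$ is a function of that mix. Hence
\[
 \varphi_Z(\xi)=\varphi_W(\one\cdot\xi/\rho)\,\varphi_{Z'}(\xi)
 \qquad\text{on }\mathbb C^n .
\]
The variable $W$ is not constant, since the support of $Z$ has interior
points. By Lemma~\ref{lem:growth} with $f_2=1$, the function
$\varphi_W$ has a complex zero. So $\varphi_Z$ vanishes on a hyperplane
$\one\cdot\xi=z$. This contradicts the $\one$-regularity established in
Appendices~\ref{app:inputs} and~\ref{app:unbounded}. Thus $\mu$ is
identified, and so are $\mu\rho$ and, up to scale, $F=\Phi^\mu$. \qed

\end{document}
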